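# Tight Integrality Gaps for Rectangles and Unsplittable Flow with Bags

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Maximum Independent Set of Rectangles with Bags* problem (bagMISR), $n$ weighted axis-parallel rectangles are partitioned into bags, and one looks for a heaviest set of disjoint rectangles with at most one member per bag. Grandoni, Ingala, and Uniyal [WAOA'15] used this problem to approximate *Unsplittable Flow on a Path with Bags* (bagUFP). They bounded the integrality gaps of their LPs for both problems by $O(\log n/\log\log n)$. Without bags, the rectangle LP is now known to have constant gap. We ask how much the bags cost, and obtain the following answers:

- The LP for bagMISR has integrality gap $\Theta(\log^{2/3} n)$. The lower bound holds for uniform weights. The rounding also gives an expected $O(\log^{2/3} n)$ approximation for maximizing a monotone submodular function over sets of disjoint rectangles.
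- The LP for bagUFP with rectangle constraints has integrality gap $\Theta(\log\log n/\log\log\log n)$.
- If the rectangles carry two partitions into bags, the gap is $\Theta(\log n/\log\log n)$. Sampling rectangles independently can lose this factor even when there are no bags.

## 1 Introduction

An instance of the *Maximum Independent Set of Rectangles* problem (MISR) is a set $\mathcal R$ of $n$ open axis-parallel rectangles $R=I_R\times J_R$ with weights $w_R\ge 0$. One looks for a heaviest *independent* set, i.e. a set of pairwise disjoint rectangles. In bagMISR the rectangles are also partitioned into *bags*, and a solution may use each bag only once. For example, a bag may list the possible positions of one label on a map.

In bagUFP we have a path with edge capacities $u_e$, and $n$ tasks partitioned into bags. Task $i$ has a subpath $P_i$, a weight $w_i$, and a demand $d_i>0$. As usual, we assume that $d_i\le b_i:=\min_{e\in P_i}u_e$. One looks for a heaviest set of tasks that uses each bag at most once and whose demands fit within the capacity of every edge. A task is *large* if $d_i>b_i/2$. Bonsma et al. [4] represent a large task by the *top-drawn* rectangle $P_i\times(b_i-d_i,b_i)$. Tasks with disjoint rectangles respect all capacities.

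Chakaravarthy et al. [6] approximated bagUFP within $O(\log n)$. Grandoni, Ingala, and Uniyal [11] introduced bagMISR and extended to it the rounding of Chan and Har-Peled [8]. This gave LP-based $O(\log n/\log\log n)$ approximations for both problems, the ratio still quoted as the best for bagUFP in [3]. They also proved a constant gap for bagUFP with uniform weights.

The bound without bags has since been improved. Chalermsook and Walczak [7] lowered the integrality gap for MISR to $O(\log\log n)$. Zerbib [16] proved that it is constant for uniform weights, and reports an extension to arbitrary weights by Gajjala, Raman, and Ray. Bags cost only a constant factor in the analysis of [11], so one may expect these improvements to carry over to bags. We show that they do not, and we determine the true gaps.

### 1.1 Our Contribution.

Write $z(S)=\sum_{R\in S}z_R$ for the *mass* of a set $S$. The relaxation $LP_{bagMISR}$ of [11] is

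$$
\begin{array}{lll}
\max & \sum_{R}w_Rz_R\\
\text{s.t.} & z(\{R: p\in R\})\le 1 & \text{for every point } p\\
& z(\mathcal B)\le 1 & \text{for every bag } \mathcal B\\
& z\ge 0.
\end{array}
$$

Dropping the bag constraints gives $LP_{MISR}$. All gaps below are worst-case over instances with at most $n$ rectangles or tasks. Our main result is proved in Sections 2 and 3.

**Theorem 1.** *The integrality gap of $LP_{bagMISR}$ is $\Theta(\log^{2/3}n)$. The lower bound holds for uniform weights.*

The upper bound comes from a rounding algorithm that looks at neither the weights nor the bags. Throughout, submodular functions satisfy $f(\emptyset)=0$.

**Theorem 2.** *Given a feasible solution $z$ of $LP_{MISR}$, one can sample in polynomial time an independent set $APX$ such that*
$$E f(APX)=\Omega(\log^{-2/3}n)\cdot Ef(D)$$
*for every monotone submodular $f$ and every random set $D\subseteq\mathcal R$ with $\Pr[R\in D]\le z_R$ for all $R$. Consequently, there is an expected $O(\log^{2/3}n)$ approximation for maximizing a monotone submodular function, given by a value oracle, over independent sets of rectangles.*

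The relaxation $LP_{bagUFP^+}$ of [11], based on [2], consists of the capacity constraints, the bag constraints, and the *rectangle constraints*. The latter say that the top-drawn rectangles of large tasks containing any given point have mass at most 4. Its gap is much smaller, but still unbounded (see Section 4).

**Theorem 3.** *The integrality gap of $LP_{bagUFP^+}$ is $\Theta(\log\log n/\log\log\log n)$. A polynomial-time rounding attains the upper bound in expectation.*

The algorithms in [8, 11] sample rectangles independently and then discard some of them. This is also how contention resolution schemes [10] work, and it gives constant factors for submodular objectives on pseudo-disks and related families [8, 9]. Part (b) of our last theorem shows that this method cannot prove Theorem 1 or 2 (see Section 5).

**Theorem 4.** *(a) With two partitions into bags, and a constraint for each bag of either partition, the gap of $LP_{bagMISR}$ is $\Theta(\log n/\log\log n)$. The lower bound holds for uniform weights.*

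*(b) For infinitely many $n$ there are $n$ rectangles and a feasible solution $z$ of $LP_{MISR}$ with the following property. If each $R$ is sampled independently with probability $z_R$, the largest independent set in the sample has expected size $O(\log\log n/\log n)\cdot z(\mathcal R)$.*

In all our lower bounds, the fractional solution is an average of integral solutions to the problem without bags. Hence no inequalities valid for MISR or UFP can remove the gaps. These are statements about relaxations, and we make no claim about hardness of approximation.

Here is some intuition for the exponent $2/3$. Suppose that $z$ averages $k$ independent sets and that each bag consists of $k$ disjoint rectangles. Choosing one of the $k$ sets loses a factor of at most $k$. Alternatively, each bag has $\sqrt k$ members with disjoint projections on one of the axes, and these can be given independent chances. Separating the scales of their projections costs $\log n$, for a loss of $\log n/\sqrt k$. The two losses meet at $k=\log^{2/3}n$.

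## 2 An $\Omega(\log^{2/3} n)$ Lower Bound for bagMISR

We overlay tilings of increasing aspect ratio, in the spirit of the $\varepsilon$-net lower bound of Pach and Tardos [14]. A *gadget* $\mathcal G$ is a set of disjoint rectangles in the unit square, possibly with bags, whose coordinates are multiples of $1/N$. For $Z\subseteq\mathcal G$, let $a(Z)$ and $b(Z)$ be the lengths of the projections of $\bigcup Z$ on the $x$-axis and the $y$-axis.

The *$k$-stack* of $\mathcal G$ has layers $\ell=1,\dots,k$. Layer $\ell$ divides the unit square into $N^{k-1}$ *tiles* of width $N^{-(\ell-1)}$ and height $N^{-(k-\ell)}$. Each tile holds a scaled copy of $\mathcal G$ with its own bags. Every layer is an independent set. For a subset $S$ of the stack and a tile $T$, let $S_T\subseteq\mathcal G$ be the part of $S$ in the copy held by $T$.

**Lemma 1.** *Every independent set $S$ of the $k$-stack satisfies $\sum_T\min\{a(S_T),b(S_T)\}\le 2N^{k-1}$, where $T$ ranges over the tiles of all layers.*

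*Proof.* Pick a uniform point $(x,y)$ in the square. Let $T_\ell$ be its tile in layer $\ell$, and put $a_\ell=a(S_{T_\ell})$ and $b_\ell=b(S_{T_\ell})$. Let $A_\ell$ be the event that $x\in I_R$ for some $R\in S$ held by $T_\ell$. Let $B_\ell$ be the event that $y\in J_R$ for some such $R$.

For $i<j$, the events $A_i$ and $B_j$ exclude each other. Indeed, suppose that $R$ witnesses $A_i$ and $R'$ witnesses $B_j$. The endpoints of $I_R$ are multiples of $N^{-i}$, so $I_R$ contains the whole $x$-range of $T_j$. Likewise, $J_{R'}$ contains the whole $y$-range of $T_i$. Thus $I_{R'}\subseteq I_R$ and $J_R\subseteq J_{R'}$, and the two rectangles overlap.

Let $F_\ell$ be the event that no $A_i$ with $i<\ell$ occurs, and $F'_\ell$ the event that no $B_j$ with $j>\ell$ occurs. At least one of the two holds, so
$$\min\{a_\ell,b_\ell\}\le a_\ell\mathbf 1[F_\ell]+b_\ell\mathbf 1[F'_\ell].$$

Condition on $y$ and on $T_\ell$. This determines $F_\ell$, and leaves $A_\ell$ with probability $a_\ell$. Hence $E[a_\ell\mathbf 1[F_\ell]]=\Pr[A_\ell\cap F_\ell]$. The events $A_\ell\cap F_\ell$ are disjoint, so these terms sum to at most 1. By symmetry, so do the terms $E[b_\ell\mathbf 1[F'_\ell]]$. The claim follows because every tile has area $N^{1-k}$. □

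We now need a gadget in which using many bags forces both projections to be long. Let $s$ be a power of two and $N=s^22^{s-1}$. Divide the unit square into $s\times s$ *blocks*, and give block $(i,j)$ the *type* $(i+j)\bmod s$. Divide each block of type $t$ into equal *cells*, with $2^t$ cells across and $2^{s-1-t}$ from bottom to top. Finally, divide each cell into $s\times s$ equal rectangles, which form one bag.

There are $N$ cells, each of area $1/N$. The projections of all cells and rectangles are dyadic intervals, and their endpoints are multiples of $1/N$.

**Lemma 2.** *If $Z$ has at most one rectangle in each bag of this gadget, then $|Z|\le 3N\min\{a(Z),b(Z)\}$.*

*Proof.* Let $U_t$ be the $x$-projection of the union of the type-$t$ cells used by $Z$. Every vertical line spends length $1/s$ in blocks of type $t$. Hence the total area of the used cells satisfies
$$|Z|/N\le \frac1s\sum_t|U_t|.$$

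The distinct maximal intervals among $\{I_R:R\in Z\}$ are disjoint and have total length $a(Z)$. Fix one of them, $I$, and let $t_0$ be its type. A rectangle $R$ with $I_R\subseteq I$ has some type $t\ge t_0$. Its cell projects to a dyadic interval of length $s2^{t_0-t}|I|$ that meets $I$. This interval either lies in $I$ or is the unique dyadic interval of its length containing $I$.

The rectangles with $I_R\subseteq I$ therefore contribute to $\sum_t|U_t|$ at most
$$\sum_{t=t_0}^{s-1}\max\{1,s2^{t_0-t}\}\,|I|\le 3s|I|.$$
Summing over $I$ gives $|Z|\le 3Na(Z)$. The bound with $b(Z)$ follows in the same way, with $s-1-t$ in place of $t$. □

*Proof. (of the lower bound in Theorem 1)* Take the $k$-stack of this gadget with $k=s^2$ and unit weights. It has $kN^k$ bags of size $k$. The vector $z\equiv1/k$ is the average of the layers and satisfies the bag constraints. Its value is $kN^k$.

By Lemmas 1 and 2, a feasible solution has at most $6N^k$ rectangles, so the gap is at least $s^2/6$. The number of rectangles is $n=k^2N^k$, hence $\log n=O(s^3)$. Restricting $s$ to powers of two costs only a constant factor. □

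## 3 A Matching Rounding Algorithm

Fix a feasible solution $z$ of $LP_{MISR}$, and discard the rectangles with $z_R=0$. By shrinking the rectangles slightly, we may assume that no two sides are collinear. This preserves the overlap graph, and hence also the LP.

We write $R\prec S$ if $I_S\subset I_R$ and $J_R\subset J_S$, and then say that $R$ and $S$ *cross*. If two overlapping rectangles do not cross, one of them contains a corner of the other.

**Levels and columns.** We start with the decomposition of Agarwal et al. [1]. Choose a generic vertical line with at most half of the rectangles entirely on either side. Assign to it the rectangles that it meets, and recurse on both sides. The lines form a binary tree. Let $dep(R)\le\log_2n$ be the depth of the line of $R$, and let $I_R^-$ and $I_R^+$ be the two parts into which this line cuts $I_R$.

If $R\prec S$ and their lines differ, then the line of $R$ is a proper ancestor of the line of $S$. In that case $I_S$ lies in $I^-_R$ or in $I^+_R$.

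Next we measure the mass of the wider rectangles that run across $R$. Related quantities appear in [7, 12]. For $\sigma\in\{-,+\}$, let
$$
\begin{aligned}
h(R)&=\max_{y\in J_R}\ z(\{A:\ dep(A)<dep(R),\ I_A\supseteq I_R,\ y\in J_A\}),\\
h^\sigma(R)&=\max_{y\in J_R}\ z(\{A:\ dep(A)\le dep(R),\ I_A\supseteq I^\sigma_R,\ y\in J_A\}).
\end{aligned}
$$
Note that $h(R)+z_R\le h^\sigma(R)\le1$. Let $\beta$ be the least integer with $\beta^3>\log_2n$. The *level* of $R$ is
$$\lfloor\beta^2h(R)\rfloor+\lfloor dep(R)/\beta\rfloor\in\{0,\dots,2\beta^2-1\}.$$

Call $R$ *thin* if $h^\sigma(R)<h(R)+\beta^{-2}$ for some $\sigma$, and *thick* otherwise. A thin rectangle has $z_R<\beta^{-2}$. A *column* is the set of all thin rectangles with a given line and a given level.

**Lemma 3.** *Let $R\prec S$ have the same level and different lines. Then $R$ is thin, and its line is among the $\beta-1$ nearest proper ancestors of the line of $S$.*

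*Proof.* Choose $\sigma$ with $I_S\subseteq I_R^\sigma$. Since $dep(R)<dep(S)$ and $J_R\subset J_S$, we have $h(S)\ge h^\sigma(R)\ge h(R)$. So neither summand of the level decreases from $R$ to $S$, and both must stay the same. This gives $h^\sigma(R)\le h(S)<h(R)+\beta^{-2}$ and $dep(S)-dep(R)<\beta$. □

**Lemma 4.** *The members of a column that meet a given horizontal line have mass at most $8/\beta^2$.*

*Proof.* Let the line be $y=y_0$. For each such member $R$, fix a sign $\sigma$ showing that it is thin, and a value $y_R$ attaining $h(R)$. Split the members into four classes, according to $\sigma$ and to whether $y_R\ge y_0$.

In a nonempty class $Q$, let $R$ have $y_R$ closest to $y_0$, and let $S$ have the shortest interval $I_S^\sigma$. Every $A\in Q$ satisfies $y_R\in J_A$ and $I_A\supseteq I^\sigma_S$. The rectangles counted by $h(R)$ at $y_R$ satisfy the same two conditions. They lie outside $Q$, since their depth is smaller. As $y_R\in J_S$, we obtain
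$$h(R)+z(Q)\le h^\sigma(S)<h(S)+\beta^{-2}.$$
Members of a column have equal depth and level, so $h(S)<h(R)+\beta^{-2}$. Hence $z(Q)<2/\beta^2$. □

Exchanging the axes gives a second notion of level and of thinness. We call its columns *rows*. All members of a row meet one horizontal line, so Lemma 4 gives
$$z(C\cap H)\le 8/\beta^2\qquad\text{for every column $C$ and row $H$.}\tag{1}$$

**Two correlated samples.** The *vertical sample* $K_v$ is drawn as follows, with all coins independent. Each thick rectangle $R$ is included with probability $z_R$. Each column is opened with probability $1/\beta$, and each member $R$ of an open column is included with probability $\beta z_R$. The *horizontal sample* $K_h$ is drawn in the same way with the axes exchanged.

Either sample may miss most of the value of a submodular function. We show that (1) prevents both from doing so. Fix a monotone submodular $f$, and write $f(X\mid Y)=f(X\cup Y)-f(Y)$. We need two standard facts.

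**Lemma 5.** *Let $K$ be the union of independent random sets $X_1,\dots,X_m$.*

1. *If each $X_i'$ is distributed as $X_i$ and is independent of $X_1,\dots,X_m$, then $\sum_iEf(X'_i\mid K)\le Ef(K)$.*
2. *If each $X_i$ is kept independently with probability $p$, the union of the kept sets has expected value at least $p\,Ef(K)$.*

*Proof.* Put $v_i=Ef(X_i\mid X_1\cup\dots\cup X_{i-1})$, so that $\sum_iv_i=Ef(K)$. By submodularity, $Ef(X_i'\mid K)\le v_i$. For the same reason, the expected contribution of $X_i$ over the kept sets before it is at least $pv_i$. □

**Lemma 6.** *If $\Pr[R\in D]\le z_R$ for all $R$, then $Ef(D)\le 12\,(Ef(K_v)+Ef(K_h))$.*

*Proof.* For any $U\subseteq\mathcal R$ and any random set $K$ independent of $D$, monotonicity and submodularity give
$$Ef(D\cap U)\le Ef(K)+\sum_{R\in U}z_R\,Ef(R\mid K).\tag{2}$$

First let $U$ consist of the rectangles that are thick in the vertical decomposition, and take $K=K_v\cap U$. By (2) and Lemma 5.1, $Ef(D\cap U)\le2Ef(K_v)$. Similarly, the rectangles that are thick in the horizontal decomposition account for at most $2Ef(K_h)$.

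From now on, $U$ consists of the rectangles that are thin in both decompositions, and columns and rows are restricted to $U$. Draw $K_1=K_v\cap U$ and $K_2=K_h\cap U$ independently, and put $v_i=Ef(K_i)$. Since $f$ is subadditive, it suffices to prove $Ef(D\cap U)\le10v_1+3v_2$.

For each column $C$, draw a fresh subset $C^\circ$ that contains each $R\in C$ independently with probability $\beta z_R$. Draw $H^\circ$ for each row $H$ in the same way. Apply Lemma 5.1 first to $f(\cdot\mid K_1)$ inside each column, and then to $f$ across the columns. This gives
$$\sum_C\sum_{R\in C}z_R\,Ef(R\mid K_1\cup C^\circ)\ \le\ \frac1\beta\sum_CEf(C^\circ\mid K_1)\ \le\ v_1.\tag{3}$$
The same holds for rows, with $K_2$ and $v_2$.

We next condition on a random number of rows, an idea borrowed from correlation rounding [15]. Pick $p\in[0,1/\beta]$ uniformly, and let $B_p$ contain each row independently with probability $p$. For a set $B$ of rows, put $K(B)=K_1\cup K_2\cup\bigcup_{H\in B}H^\circ$. We will use (2) with $K=K(B_p)$. Note that $Ef(K)\le v_1+2v_2$.

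Every monotone submodular $g$ satisfies $g(X\cup\{R\})+g(Y\cup\{R\})\ge g(X\cup Y)+g(\{R\})$. Take $g=f(\cdot\mid K)$, $X=C^\circ$ and $Y=H^\circ$, where $C$ and $H$ are the column and row of $R$. Rearranging gives
$$f(R\mid K)\le f(R\mid K\cup C^\circ)+f(R\mid K\cup H^\circ)+\Delta_{C,H},\tag{4}$$
where $\Delta_{C,H}=f(C^\circ\mid K)-f(C^\circ\mid K\cup H^\circ)\ge0$. Multiply (4) by $z_R$, sum over $R\in U$, and take expectations. By (3), the first two terms contribute at most $v_1+v_2$.

For the third term, fix $C$ and all random choices except $p$ and $B_p$. The function $\psi(B)=f(C^\circ\mid K(B))$ is nonnegative and non-increasing. For each fixed $p$,
$$\sum_HE\Delta_{C,H}\le\sum_HE\big[\psi(B_p\setminus\{H\})-\psi(B_p\cup\{H\})\big]=-\frac{d}{dp}E\psi(B_p).$$
The average of the right-hand side over $p$ is at most $\beta\psi(\emptyset)\le\beta f(C^\circ\mid K_1)$. By (1) and (3), the third term therefore contributes at most
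$$\frac8{\beta^2}\sum_C\beta\,Ef(C^\circ\mid K_1)\le8v_1.$$
Now (2) gives $Ef(D\cap U)\le(v_1+2v_2)+(v_1+v_2)+8v_1$, as required. □

**Removing overlaps.** The next lemma is the resistance ordering of [8], stated for correlated samples.

**Lemma 7.** *Let $K$ be a random set of vertices of a graph, containing each vertex with positive probability. Suppose that the edges can be oriented so that, for every $v$, the expected number of out-neighbors of $v$ in $K$ given $v\in K$ is at most $c$. Then the vertices can be ordered so that, for every $v$, the expected number of earlier neighbors of $v$ in $K$ given $v\in K$ is at most $2c$. The order can be computed from the probabilities of single vertices and pairs.*

*Proof.* For any nonempty vertex set $W$, the expected number of edges inside $K\cap W$ is at most $c\,E|K\cap W|$. So some $v\in W$ has at most $2c$ expected neighbors in $K\cap W$, given $v\in K$. Put $v$ last and repeat on $W\setminus\{v\}$. □

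The algorithm picks one of the two decompositions uniformly at random; we describe the vertical case. It then picks one of the $2\beta^2$ levels uniformly and ignores all other rectangles. Let $\varepsilon=1/104$.

1. Open each column with probability $1/(4\beta)$. Mark each thick $R$ with probability $\varepsilon z_R$, and each thin $R$ with probability $\varepsilon\beta z_R$. All coins are independent. Let $K$ consist of the marked thick rectangles and the marked members of open columns.
2. Let $G$ join two overlapping rectangles if they have the same line or do not cross. Order $G$ by Lemma 7.
3. The *guards* of $R$ are the columns of the chosen level on the $\beta-1$ nearest proper ancestors of its line. Output the set $APX$ of all $R\in K$ that have no open guard and no earlier $G$-neighbor in $K$.

*Proof. (of Theorem 2)* No edge of $G$ survives. Any other overlapping pair has the form $R\prec S$ with different lines. By Lemma 3, $R$ then belongs to a guard of $S$, so $R\in K$ implies $S\notin APX$. Thus $APX$ is independent.

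We claim that $\Pr[R\in APX\mid R\in K]\ge1/2$. Orient an edge of $G$ between different lines from $R$ to $S$, where $S$ contains a corner of $R$. Orient an edge within one line towards the rectangle with the higher top side. Every out-neighbor of $R$ then contains a corner of $R$ or the point where the top side of $R$ meets its line.

Given $R\in K$, an out-neighbor $S$ lies in $K$ with probability $\varepsilon\beta z_S$ if the two share a column, and at most $\varepsilon z_S$ otherwise. By Lemma 4 and the LP constraints, these probabilities sum to at most $8\varepsilon/\beta+5\varepsilon\le13\varepsilon$. Lemma 7 bounds the probability of an earlier neighbor in $K$ by $26\varepsilon=1/4$. Some guard is open with probability at most $1/4$. The claim follows.

We pass from survival probabilities to $f$ as in [10]. Let $K_{<R}$ be the part of $K$ preceding $R$. By submodularity,
$$f(APX)\ge\sum_R\mathbf 1[R\in APX]\,f(R\mid K_{<R}).$$
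Conditioning on $R\in K$ fixes one or two coins. Both factors in the term of $R$ are non-increasing in the remaining coins, so they are positively correlated by Harris' inequality. Hence $Ef(APX)\ge Ef(K)/2$ for each choice of decomposition and level.

Imagine running step 1 on all levels. The result stochastically contains the set obtained from $K_v$ by keeping each column and each thick rectangle with probability $1/4$, and then each rectangle with probability $\varepsilon$. By Lemma 5.2, its expected value is at least $(\varepsilon/4)Ef(K_v)$. By subadditivity, a random level retains at least a $1/(2\beta^2)$ fraction of this. Averaging over the two decompositions and applying Lemma 6,
$$Ef(APX)\ge\frac{\varepsilon}{32\beta^2}\big(Ef(K_v)+Ef(K_h)\big)\ge\frac{\varepsilon}{384\beta^2}\,Ef(D).$$
Since $\beta^2=O(\log^{2/3}n)$, this proves the first statement.

For the second, run the continuous greedy algorithm [5] on the polytope of $LP_{MISR}$. It finds $z$ such that the set $D$ with independent marginals $z$ has expected value at least $1-1/e-o(1)$ times the optimum. Then round $z$. □

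*Proof. (of the upper bound in Theorem 1)* Let $z$ be optimal for $LP_{bagMISR}$. Let $f(S)$ be the sum, over all bags $\mathcal B$ meeting $S$, of the largest weight in $S\cap\mathcal B$. This function is monotone and submodular. By the bag constraints, there is a random set $D$ with marginals $z$ and at most one member per bag. Then $Ef(D)=\sum_Rw_Rz_R$. Apply Theorem 2, and keep the heaviest member of $APX$ in each bag. □

*Remark 1.* The same proof works for any matroid constraint in place of the bags. Take $z$ in the matroid polytope, let $f$ be the weighted rank function, and draw $D$ from a decomposition of $z$ into independent sets of the matroid.

## 4 The Integrality Gap for bagUFP

**The upper bound.** We first restate the analysis of [8, 11] in terms of a sparsity parameter $\Lambda$ instead of $n$.

**Lemma 8.** *Let $z$ be feasible for $LP_{bagMISR}$ with one or two partitions into bags. Suppose that the overlap graph can be oriented so that the out-neighbors of each rectangle have mass at most $\Lambda$, where $\Lambda\ge4$. Then one can compute in polynomial time a feasible solution of expected weight $\Omega(\log\log\Lambda/\log\Lambda)\sum_Rw_Rz_R$.*

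*Proof.* Preprocess the instance as at the start of Section 3. Put each $R$ in $K$ independently with probability $z_R/48$.

Let $G_1$ join two rectangles if they share a bag or if one contains a corner of the other. It has an orientation in which out-neighborhoods have mass at most 6. Lemma 7 gives a first order in which, given $R\in K$, an earlier $G_1$-neighbor of $R$ lies in $K$ with probability at most $1/4$. Applied to the overlap graph, it gives a second order in which the set $N_R$ of earlier rectangles overlapping $R$ has mass at most $2\Lambda$.

Let $t=O(\log\Lambda/\log\log\Lambda)$ be the least integer with $(t-2)!\ge16\Lambda^2$. Any $t$ rectangles with a common point include two, $A$ and $A'$, such that the other $t-2$ contain the lower left corner of $A\cap A'$. Each point has mass at most 1. So the expected number of such $t$-sets in $K\cap N_R$ is at most $(2\Lambda)^2/(t-2)!\le1/4$.

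Keep $R\in K$ if it has no earlier $G_1$-neighbor in $K$ in the first order, and $K\cap N_R$ contains no such $t$-set. Given $R\in K$, it is kept with probability at least $1/2$. The kept rectangles respect the bags and overlap only by crossing. A chain of $\prec$ has a common point, so a kept chain has at most $t$ members; otherwise its last member in the second order would have been dropped. We can therefore split the kept rectangles into $t$ antichains and return the heaviest one. □

Top-drawn rectangles may form large grids of crossings. However, three classes suffice to break up all of them.

**Lemma 9.** *Any $n$ top-drawn rectangles can be split in polynomial time into three classes with the following property. For every feasible solution of $LP_{MISR}$, the overlap graph of each class has an orientation as in Lemma 8 with $\Lambda=O(\log n)$.*

*Proof.* Merge consecutive edges used by the same tasks into one edge with their minimum capacity. We may then number the edges $1,\dots,m$ with $m=O(n)$. Give all other integers capacity 0.

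For task $i$, fix an edge $e_i\in P_i$ of capacity $b_i$, and put $c_i=b_i-d_i\ge0$. Say that $i$ *covers* $(e,y)$ if $e\in P_i$ and $c_i<y\le b_i$. The tasks covering a given pair have mass at most 1.

Let $r_i^-$ and $r_i^+$ be the numbers of edges of $P_i$ to the left and right of $e_i$. Let $q_i^-$ and $q_i^+$ be the distances from $e_i$ to the nearest edges of capacity at most $c_i$ on its left and right. Then $r_i^-<q_i^-$ and $r_i^+<q_i^+$. Call $i$ *right-long* if $r_i^+\ge q_i^-$, and *left-long* if $r_i^-\ge q_i^+$. No task is both. The three classes are the right-long tasks, the left-long tasks, and the rest.

Consider overlapping tasks $i,j$ in one class, with $b_i\le b_j$. Note that $c_j<b_i$. If $e_i\in P_j$, orient the pair from $i$ to $j$. Such a $j$ covers $(e_i,b_i)$, so these out-neighbors of $i$ have mass at most 1. Otherwise, assume that $P_j$ lies to the right of $e_i$; the other side is symmetric. There are two cases.

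*Neither task is right-long.* Orient the pair from $j$ to $i$. The first edge $e$ of $P_j$ belongs to $P_i$. Put $r_0=e-e_i$, so that $1\le r_0\le r_i^+<q_i^-$. Let $g(r)$ be the minimum capacity of the edges $e-r,\dots,e$. Then $c_i<g(r)\le b_i$ whenever $r_0\le r\le2r_0$. Hence $i$ covers $(e,g(2^a))$ for some integer $0\le a\le\log_2(2m)$. These $O(\log n)$ pairs depend only on $j$.

*Both tasks are right-long.* Orient the pair from $i$ to $j$. The edges from $e_i$ to $e_j$ lie in $P_i\cup P_j$, so their capacities exceed $c_j$. Thus $r_j^+\ge q_j^->e_j-e_i$. Hence $j$ covers $(e_i+2^a,b_i)$ for some integer $0\le a\le\log_2m$. These $O(\log n)$ pairs depend only on $i$.

Altogether, the out-neighbors of each task have mass $O(\log n)$. □

**The lower bound.** We encode a guessing game on a tree by creating one task for each history of the game. Krawczyk and Walczak [13] use such encodings for coloring problems.

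**Lemma 10.** *For every $k\ge2$ there is a bagUFP instance with $\log\log n=O(k\log k)$ on which $LP_{bagUFP^+}$ has gap at least $k/2$.*

*Proof.* Take a complete $k^2$-ary tree $\mathcal T$ with $k$ layers. Number its nodes $1,\dots,N$ in postorder, so that the subtree of $j$ is an interval $\{\phi(j),\dots,j\}$. Put $\mu_j=k^{-2\,\mathrm{depth}(j)}$. The values $\mu_j$ sum to 1 on each layer, and to at most 1 on each antichain.

The tasks are the nonempty words of length at most $N$ over $\{1,\dots,k\}$. Thus $n\le2k^N$ with $N\le k^{2k}$. Number the words in postorder of their prefix tree. Let $e(\sigma)$ be the number of $\sigma$, and let $a(\sigma)+1,\dots,e(\sigma)$ be the numbers of the words with prefix $\sigma$.

The path has edges $1,\dots,n$ with $u_e=3^e$. A word $\sigma$ of length $j$ has

- demand $3^{e(\sigma)}-3^{a(\sigma)}$;
- weight $\mu_jk^{1-j}$ (the weights can be scaled to integers);
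- the subpath from edge $e(\sigma)$ to edge $e(\sigma')$, where $\sigma'$ is the prefix of $\sigma$ of length $\phi(j)$.

Words that differ only in their last letter form a bag. Every task is large, and its rectangle has vertical range $(3^{a(\sigma)},3^{e(\sigma)})$.

Say that $\tau$ and $\sigma$ *conflict* if $\tau$ is a proper prefix of $\sigma$ and $|\tau|\ge\phi(|\sigma|)$. In that case both tasks use edge $e(\tau)$. They exceed its capacity, since $d_\sigma>3^{a(\sigma)}\ge3^{a(\tau)}$. Tasks that do not conflict have disjoint rectangles: their subpaths are disjoint if one word is a prefix of the other, and their vertical ranges are disjoint otherwise.

The lengths of conflicting words are a node of $\mathcal T$ and one of its proper descendants. Hence the words whose lengths lie in one layer of $\mathcal T$ have disjoint rectangles. The vector $z\equiv1/k$ is the average of these $k$ sets, and it satisfies the bag constraints. It is therefore feasible, with value $\sum_j\mu_j=k$.

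Now let $S$ be a feasible solution, and let $\omega$ be a uniformly random word of length $N$. Call node $j$ *tried* if $S$ contains a word of length $j$ with prefix $\omega_1\cdots\omega_{j-1}$. Call it *hit* if $\omega_1\cdots\omega_j\in S$. Then
$$w(S)=E\sum_{j\text{ tried}}\mu_j.$$
Given $\omega_1,\dots,\omega_{j-1}$, a tried node $j$ is hit with probability $1/k$. Since $S$ has no conflicts, no proper descendant of a tried node is hit.

Scan the nodes $\phi(j),\dots,j-1$ in order, stopping after the first hit. Let $Z_j$ be the number of tried nodes scanned. The scan finds a hit with probability $EZ_j/k$, so $EZ_j\le k$. If $j$ is tried, then $Z_j$ counts all its tried proper descendants, and each of them has value at most $\mu_j/k^2$. The tried nodes with no tried proper ancestor form an antichain. Therefore
$$w(S)\le1+\sum_j\frac{\mu_j}{k^2}\,EZ_j\le2.\qquad\square$$

*Proof. (of Theorem 3)* Lemma 10 gives the lower bound. For the upper bound we use the reduction from [11]. On tasks that are not large, the algorithm of [6, Lemma 1] is a constant approximation relative to the LP with capacity and bag constraints. On large tasks, dividing an optimal LP solution by 4 makes it feasible for $LP_{bagMISR}$. We apply Lemma 8 to the class from Lemma 9 with the largest fractional weight, and return the better of the two solutions. □

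## 5 Two Partitions and Independent Sampling

Both lower bounds in Theorem 4 follow from Lemma 1, with a plain grid as the gadget.

*Proof. (of Theorem 4)* (a) The upper bound is Lemma 8 with $\Lambda=n$. For the lower bound, take a $k\times k$ grid of squares, so that $N=k$. Its horizontal strips are the bags of the first partition, and its vertical strips are the bags of the second. A subset $Z$ respecting all bags has $|Z|=k\,a(Z)=k\,b(Z)$.

By Lemma 1, a feasible solution in the $k$-stack has size at most $2k^k$. The stack has $n=k^{k+2}$ rectangles, and $z\equiv1/k$ is feasible with value $k^{k+1}$. The gap is at least $k/2=\Omega(\log n/\log\log n)$.

(b) Take the $k$-stack of an $N\times N$ grid with $N=k^2$ and no bags. It has $n=k^{2k+3}$ rectangles, and $z\equiv1/k$ has total mass $k^2N^k$.

Let $X$ be the number of sampled rectangles in one horizontal or vertical strip of a tile, and call $\max\{0,X-2k\}$ the *excess* of the strip. The excess is at most $(X-k)^2/(4k)$. Since $X$ has mean $k$ and variance at most $k$, the expected excess is at most $1/4$.

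For any independent subset $S$ of the sample, $|S_T|$ is at most $2kN\min\{a(S_T),b(S_T)\}$ plus the total excess of the $2N$ strips of $T$. There are $kN^{k-1}$ tiles. By Lemma 1, the expected maximum of $|S|$ is at most
$$4kN^k+kN^k/2<\frac5k\,z(\mathcal R).$$
The claim follows since $k=\Theta(\log n/\log\log n)$. □
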